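\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Matrix Concentration by Discarding, and\\ Byzantine-Resilient SGD on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral defenses against Byzantine workers rest on one probabilistic fact: after a few honest gradients are discarded, the rest have a small empirical covariance. We determine how many must be discarded. Let $Y_1,\dots,Y_m$ be independent positive semi-definite random matrices whose sum has mean $A$. Nothing else is assumed. For every $B\succ0$, discarding at most $\tr(B^{-1}A)$ summands in expectation brings the sum below $A+B$ with certainty. This number is asymptotically exact for every pair $A,B$, and Gaussian vectors are a worst case. It is attained by a rule that decides on each summand as it arrives and tolerates forged summands.

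We draw three consequences. First, among $n+\sqrt{nd}$ independent isotropic vectors in $\R^d$, with high probability some $n$ have largest singular value at most $(1+o(1))(\sqrt n+\sqrt d)$. Neither this value nor the surplus $\sqrt{nd}$ can be improved. Second, Byzantine-resilient SGD with a spectral filter estimates each gradient with optimal, dimension-free error under second moments alone, for heterogeneous workers and a fully adaptive mobile adversary. Third, for a semi-definite packing constraint with items of trace at most $\delta$, the optimal contention resolution guarantee is exactly $(1-\sqrt\delta)^2$, online as well as offline.
\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed stochastic gradient descent (SGD), a master updates a $d$-dimensional model using the gradients of $R$ workers. If some workers are Byzantine and $d$ is large, the master can replace averaging by a spectral filter \cite{SCV18,DD20}. Such a filter is accurate when most honest gradients have an empirical covariance of small spectral norm. A variance bound does not give this for the set of all honest gradients, since a few may be long or aligned. Some have to be discarded.

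Data and Diggavi \cite[Lemma 1]{DD20}, generalizing \cite[Proposition B.1]{CSV17}, based their analysis of heterogeneous data on the following result. Let $y_1,\dots,y_m\in\R^d$ be independent and centered, with $\E y_iy_i^T\preceq\sigma^2I$. With probability $1-e^{-\eps'^2m/16}$, some set $S$ of $(1-\eps')m$ indices satisfies
\begin{equation}\label{eq:old}
\Big\|\frac1{|S|}\sum_{i\in S}y_iy_i^T\Big\|\le\frac{4\sigma^2}{\eps'}\Big(1+\frac d{(1-\eps')m}\Big).
\end{equation}
This bound stays a factor $4/\eps'$ above the variance however many samples are drawn. It depends on the ambient dimension, and it charges every worker for the worst direction of the noisiest one. In this paper we settle the underlying question:
\begin{quote}
\emph{How many summands must be discarded so that a sum of independent positive semi-definite matrices is at most its mean plus a prescribed slack?}
\end{quote}

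\subsection{Our contributions}
\begin{itemize}
\item For mean $A$ and slack $B$, the answer is $\tr(B^{-1}A)$. Theorem~\ref{thm:main} attains this number online, for summands of any rank having only a first moment. Theorem~\ref{thm:exact} shows that no offline rule does asymptotically better, for any $A$ and $B$.
\item In particular, discarding fewer than $k$ summands leaves norm at most about $\|A\|+\tr(A)/k$. Our tail bound for this event is optimal up to a factor $e\sqrt k$ (Corollary~\ref{cor:norm} and Theorem~\ref{thm:exact}).
\item We find the exact asymptotic replacement for \eqref{eq:old}. It has a phase transition. Once $\sqrt{nd}$ vectors may be discarded for $n$ that are kept, every isotropic distribution does as well as the Gaussian. Below this threshold some do strictly worse (Theorem~\ref{thm:iso}).
\item For Byzantine-resilient SGD, the error caused by the adversary depends only on the spectral norms of the \emph{average} noise covariance and of the heterogeneity. There is no logarithmic factor and no limit on the number of iterations (Theorems~\ref{thm:sgd} and~\ref{thm:rge}). The discarding rule also serves as a one-pass decoder (Theorem~\ref{thm:onepass}).
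\item We obtain an optimal online contention resolution scheme, and a dimension-free prophet inequality, for semi-definite packing (Theorem~\ref{thm:ocrs}).
\end{itemize}

\subsection{Related work}
\paragraph{Large well-concentrated subsets.}
The closest results are \eqref{eq:old} and the stability theorem of Diakonikolas, Kane and Pensia \cite[Theorem 1.4]{DKP20}. The latter treats i.i.d.\ samples, has unspecified constants, and loses a logarithm of the stable rank. Its authors avoid that logarithm by first averaging the data in buckets, and leave open whether this step is needed. Lemma~\ref{lem:mean} below, with their Claim 2.1, shows that it is not. Oliveira, Rico and Thompson \cite{ORT26} recently studied optimal dimension-free rates for stability-based estimators, and we claim no priority for this order-wise consequence in the i.i.d.\ case. To our knowledge, the exact count, its matrix-order form and its online attainability are new.

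\paragraph{Random matrices and discrepancy.}
Without discarding, the edge $\sqrt n+\sqrt d$ requires a fourth moment even for i.i.d.\ entries \cite{BSY88}. For dependent coordinates it is known under tail conditions on projections \cite{CT18}. For i.i.d.\ entries of finite variance, zeroing a small submatrix restores the right order of the norm \cite{RV18}. Marcus, Spielman and Srivastava \cite{MSS15} bound a sum of small independent rank-one matrices for \emph{some} outcome of the summands, and the signing version now has polynomial-time algorithms \cite{EJ26}. In our problem the outcome is given and we may only delete from it. Smirnov and Vershynin \cite{SV26} study online discrepancy with discarded steps by a different method, based on Fisher information.

\paragraph{Techniques.}
Our rule is a form of the barrier method of \cite{BSS12}, which was applied to random samples in \cite{SV13,CSV17,DD20}. Those proofs track the trace of a resolvent. We track the whole resolvent and a ratio of two determinants. Cohen, Musco and Pachocki \cite{CMP16} control a resolvent in expectation for online row sampling. The cancellation of a Sherman--Morrison denominator by a determinantal probability appears in volume sampling \cite{DW17}. Trading a multiplicative slack for a dimension-free tail has a scalar precedent in \cite{AGP25}.

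\paragraph{Byzantine-resilient SGD.}
The spectral heterogeneity assumption that we use is due to \cite{AGG23}, and our main decoder is the filter of \cite{AGS25}. In the convergence bound of \cite{AGS25}, the corruption fraction multiplies the trace of the sampling covariance. In ours it multiplies the spectral norm, which can be $d$ times smaller.

\subsection{Paper organization}
Section~\ref{sec:setup} describes the setup and Section~\ref{sec:results} states the main results. Section~\ref{sec:rge} treats robust gradient estimation, and Section~\ref{sec:ocrs} treats online selection. The remaining proofs are in the appendices.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\preceq$ and $\prec$ refer to the positive semi-definite (PSD) order on real symmetric matrices. For $z\ge1$, let $p(z):=e^{1-1/z}/z$. Note that $p(z)\le e/z$, and that $p(z)<1$ for $z>1$. We often use the Cauchy--Schwarz inequality in the form
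\begin{equation}\label{eq:cs}
\Big\|\sum_{i\in D}u_i\Big\|^2\le|D|\,\Big\|\sum_{i\in D}u_iu_i^T\Big\|.
\end{equation}

\section{Problem Setup}\label{sec:setup}
In the concentration problem, $Y_1,\dots,Y_m$ are independent PSD random matrices of the same size, with finite means $A_i:=\E Y_i$. We put $A:=\sum_iA_i$.

In the optimization problem, we minimize $F=\frac1R\sum_{r=1}^RF_r$ over $\R^d$, where $F_r$ is the average loss on the dataset of worker $r$. Let $\Sigma_r(x)$ be the covariance of the gradient at $x$ of a uniformly chosen point of that dataset. In each iteration, every worker independently draws a fresh mini-batch of size $b$ and computes
\[
g_r=\nabla F_r(x)+\xi_r,\qquad \E\xi_r=0,\qquad \E\xi_r\xi_r^T\preceq\Sigma_r(x)/b.
\]

\begin{assumption}[Average variance]\label{as:var}
There are $\sigma,\sigma_*>0$ such that, for all $x$, the matrix $\frac1R\sum_r\Sigma_r(x)$ has trace at most $\sigma^2$ and norm at most $\sigma_*^2$.
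\end{assumption}
\begin{assumption}[Spectral gradient dissimilarity]\label{as:het}
For all $x$, the vectors $h_r:=\nabla F_r(x)-\nabla F(x)$ satisfy $\|\frac1R\sum_rh_rh_r^T\|\le\kappa_*^2$.
\end{assumption}
The assumptions of \cite{DD20} are $\tr\Sigma_r(x)\le\sigma^2$ and $\|h_r\|\le\kappa$ for every $r$. They imply ours with $\sigma_*\le\sigma$ and $\kappa_*\le\kappa$.

\subsection{Adversary model}
An \emph{omniscient} adversary sees all $R$ gradients of an iteration and then replaces up to $\eps R$ of them. It may attack different workers in different iterations. Unlike in \cite{DD20}, it may choose its victims after seeing their gradients.

An \emph{online} adversary acts on a stream. At step $i$ it sees the whole past and the current item, but neither later items nor the coin to be tossed at step $i$. It may then \emph{forge} the item, replacing it by any PSD matrix (or any vector, in a stream of vectors). It forges at most $f$ items in total.

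\section{Our Results}\label{sec:results}
Algorithm~\ref{alg:main} maintains a matrix $H_i$, the unused part of a budget. At step $i$ the budget grows by an allowance $T_i$. The summand is kept with probability equal to the factor by which it would shrink the determinant of the budget. For a summand $yy^T$, this probability is $(1-y^TH^{-1}y)_+$.

\begin{algorithm}[h]
\caption{Determinantal discarding}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input.} A slack $B\succ0$ and allowances $T_1,\dots,T_m\succeq0$.
\STATE {\bf Initialize.} $H_0:=B$ and $S:=\emptyset$.
\FOR{$i=1$ {\bf to} $m$}
\STATE Receive a PSD matrix $Y$, and set $H:=H_{i-1}+T_i$.
\STATE Let $q:=\det(H-Y)/\det H$ if $H-Y\succ0$, and $q:=0$ otherwise.
\STATE With probability $q$, keep $Y$: add $i$ to $S$ and set $H_i:=H-Y$.
\STATE Otherwise discard $Y$ and set $H_i:=H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Matrix concentration results}
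\begin{theorem}[Concentration by discarding]\label{thm:main}
Fix $z\ge1$, $B\succ0$ and $T_i\succeq zA_i$. Run Algorithm~\ref{alg:main} on $Y_1,\dots,Y_m$ against an online adversary that forges at most $f\ge0$ summands. Let $N$ be the number of unforged summands that are discarded.
\begin{enumerate}
\item For every $n$, the matrices kept in the first $n$ steps always have sum $\prec B+\sum_{i\le n}T_i$.
\item If $f=0$, then $\Pr[i\notin S\mid Y_i]\le\tr(B^{-1}Y_i)$ for every $i$.
\item $\E z^N\le2^f\det\big(I+(z-1)B^{-1}A\big)$.
\end{enumerate}
In particular, taking $f=0$, $z=1$ and $T_i=A_i$ gives
\begin{equation}\label{eq:headline}
\sum_{i\in S}Y_i\prec A+B\quad\text{always},\qquad\qquad\E N\le\tr(B^{-1}A).
\end{equation}
\end{theorem}
We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\begin{corollary}[Spectral norm]\label{cor:norm}
Let $k>0$, and let $\Lambda_0>0$ satisfy $\Lambda_0\ge\|A\|+\tr(A)/k$. For every $z\ge1$,
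\begin{equation}\label{eq:tail}
\Pr\Big[\min_{|S|>m-k}\Big\|\sum_{i\in S}Y_i\Big\|\ge z\Lambda_0\Big]\le p(z)^k.
\end{equation}
\end{corollary}
\begin{proof}
We may assume $A\ne0$. Take $f=0$, $T_i=zA_i$ and $B=(z\tr(A)/k)I$. The kept sum has norm less than $z\Lambda_0$. By part 3 and Markov's inequality,
\[
\Pr[N\ge k]\le z^{-k}\exp\big((z-1)\tr(B^{-1}A)\big)=p(z)^k.\qedhere
\]
\end{proof}

The next theorem shows that \eqref{eq:headline} is exact for every pair $A,B$ once each direction is repeated many times. Replacing $A,B$ by $A\otimes I_\ell$, $B\otimes I_\ell$ multiplies $\tr(B^{-1}A)$ by $\ell$.

\begin{theorem}[Exactness]\label{thm:exact}\leavevmode
\begin{enumerate}
\item Fix $A,B\succ0$ and let $\tau_j:=\tr\big((B^{-1}A)^j\big)$. Let $m=\lfloor\ell(\tau_1+\tau_2)\rfloor$, and let $y_1,\dots,y_m$ be i.i.d.\ $\mathcal N\big(0,\frac1mA\otimes I_\ell\big)$. As $\ell\to\infty$, with probability tending to one, every $S$ with $\sum_{i\in S}y_iy_i^T\preceq(A+B)\otimes I_\ell$ omits at least $(1-o(1))\ell\tau_1$ indices.
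\item For every integer $k\ge1$ and every $z\ge1$, the supremum of the left side of \eqref{eq:tail} over all instances is at least $p(z)^k/(e\sqrt k)$.
\end{enumerate}
\end{theorem}

We now return to the setting of \eqref{eq:old}, normalized so that $\sigma=1$.

\begin{theorem}[Vectors with bounded covariance]\label{thm:iso}
Let $y_1,\dots,y_m\in\R^d$ be independent with $\E y_iy_i^T\preceq I$, and let $1\le n<m$. Put $k:=\min\{m-n,\sqrt{nd}\}$ and
\[
\lambda^*:=(n+k)\Big(1+\frac dk\Big)=
\begin{cases}
(\sqrt n+\sqrt d)^2&\text{if }m-n\ge\sqrt{nd},\\[2pt]
m\big(1+\frac d{m-n}\big)&\text{otherwise.}
\end{cases}
\]
For every $z\ge1$, with probability at least $1-p(z)^k$, some set $S$ of size $n$ has $\|\sum_{i\in S}y_iy_i^T\|<z\lambda^*$.

Conversely, let $d\to\infty$ with $n/d\to\alpha$ and $m/d\to\beta$, where $0<\alpha<\beta<\infty$. There are i.i.d.\ centered vectors with covariance $I$ for which, with probability tending to one, every set $S$ of size $n$ has $\|\sum_{i\in S}y_iy_i^T\|\ge(1-o(1))\lambda^*$.
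\end{theorem}
Theorems~\ref{thm:exact} and~\ref{thm:iso} are proved in Appendix~\ref{app:lower}.

\subsection{Remarks about Theorem~\ref{thm:main}}
\paragraph{Comparison with \eqref{eq:old}.}
Let $\bar\Sigma=\frac1m\sum_i\E y_iy_i^T$. Corollary~\ref{cor:norm} with $k=\eps'm$ replaces the right side of \eqref{eq:old} by
\[
\frac z{1-\eps'}\Big(\|\bar\Sigma\|+\frac{\tr\bar\Sigma}{\eps'm}\Big),
\]
with failure probability $p(z)^{\eps'm}$. Only the average covariance appears. The leading term no longer grows as $\eps'\to0$. Hence, whenever $m\gg\tr(\bar\Sigma)/\|\bar\Sigma\|$, discarding a vanishing fraction of the samples leaves norm at most $(1+o(1))\|\bar\Sigma\|$.

\paragraph{The cost of heavy tails.}
In Theorem~\ref{thm:iso}, $(\sqrt n+\sqrt d)^2$ is the asymptotic value for $n$ standard Gaussian vectors. So heavy tails, dependent coordinates and non-identical distributions together cost $\sqrt{nd}$ extra samples in the worst case, and no more.

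\subsection{Convergence results}
We use the following polynomial-time decoder as a black box.
\begin{fact}[{\cite[Section 4.2]{AGS25}}]\label{fact:caf}
Let $f<R/2$. Given $f$ and $u_1,\dots,u_R\in\R^d$, the filter $\mathrm{CAF}_f$ returns $\widehat u$ such that, for every $S\subseteq[R]$ of size $R-f$ with mean $u_S$,
\[
\|\widehat u-u_S\|^2\le\frac{6f(R-f)}{(R-2f)^2}\,\Big\|\frac1{|S|}\sum_{r\in S}(u_r-u_S)(u_r-u_S)^T\Big\|.
\]
\end{fact}
Fix $\nu>0$ and a parameter $\eps'$ such that
\begin{equation}\label{eq:param}
\eps R\text{ and }\eps'R\text{ are integers},\qquad\eps'R\ge2,\qquad\eps+\eps'\le\tfrac12-\nu.
\end{equation}
In iteration $t$, the master applies $\mathrm{CAF}_{(\eps+\eps')R}$ to the received gradients, obtains $\widehat g^{\,t}$, and sets $x^{t+1}=x^t-\widehat g^{\,t}/L$.

\begin{theorem}[Strongly-convex and non-convex]\label{thm:sgd}
Suppose Assumptions~\ref{as:var} and~\ref{as:het} and \eqref{eq:param} hold. Let $F$ be $L$-smooth with $\Delta:=F(x^0)-\inf F<\infty$, and let
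\[
\Gamma:=\frac{268(\eps+\eps')}{\nu^2}\Big(\kappa_*^2+\frac{11\sigma_*^2}b+\frac{11\sigma^2}{\eps'bR}\Big).
\]
Against every omniscient adversary and for every $T\ge1$:
\begin{itemize}
\item {\bf Strongly-convex:} if $F$ is $\mu$-strongly convex, then $\E F(x^T)-\inf F\le(1-\mu/L)^T\Delta+\Gamma/(2\mu)$.
\item {\bf Non-convex:} $\frac1T\sum_{t<T}\E\|\nabla F(x^t)\|^2\le2L\Delta/T+\Gamma$.
\end{itemize}
\end{theorem}
Given Section~\ref{sec:rge}, the proof is the usual one for inexact gradients; see Appendix~\ref{app:sgd}.

\paragraph{Analysis of the approximation error.}
Suppose $1/R\le\eps\le\frac12-2\nu$ and $\nu R\ge2$, with $\nu$ a constant. Choosing $\eps'R=\min\{\eps R+1,\lfloor\nu R\rfloor\}$ gives
\[
\Gamma=O\Big(\frac{\sigma^2}{bR}+\frac{\eps\sigma_*^2}b+\eps\kappa_*^2\Big).
\]
None of these terms can be improved for one step of estimation from gradients whose covariances alone are constrained. The first two form the minimax rate of robust mean estimation \cite{LM21}, and the third is the heterogeneity lower bound of \cite{KHJ22}. For constant $\eps'$, the error stated in \cite{DD20} has order $\kappa^2+\frac{\sigma^2}b(1+\frac dR)$, with a failure probability that grows linearly in $T$.

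\section{Robust Gradient Estimation}\label{sec:rge}
The set provided by Corollary~\ref{cor:norm} depends on the noise, so the variance of its sum cannot be computed as for a fixed set. The following lemma, proved in Appendix~\ref{app:sgd}, handles this by a second application of the corollary.

\begin{lemma}\label{lem:mean}
Let $\xi_1,\dots,\xi_m$ be independent and centered with $A=\sum_i\E\xi_i\xi_i^T$. Let $k\ge1$ be an integer, and let $\Lambda_0>0$ satisfy $\Lambda_0\ge\|A\|+\tr(A)/k$. There are a set $S_0$ of size greater than $m-k$ and a number $Z\ge0$, both functions of $(\xi_i)$, such that
\[
\Big\|\sum_{i\in S_0}\xi_i\xi_i^T\Big\|\le Z\Lambda_0,\qquad\Big\|\sum_{i\in S_0}\xi_i\Big\|^2\le47kZ\Lambda_0,
\]
and $\Pr[Z\ge z]\le3p(z)^k$ for all $z\ge1$. If $k\ge2$, then $\E Z\le11$.
\end{lemma}

\begin{theorem}[Robust gradient estimation]\label{thm:rge}
Fix $x$, and suppose Assumptions~\ref{as:var} and~\ref{as:het} and \eqref{eq:param} hold. There is a random variable $Z$ with $\E Z\le11$ and $\Pr[Z\ge e^2]\le3e^{-\eps'R}$ such that, against every omniscient adversary, the output $\widehat g$ of $\mathrm{CAF}_{(\eps+\eps')R}$ satisfies
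\[
\|\widehat g-\nabla F(x)\|^2\le\frac{268(\eps+\eps')}{\nu^2}\Big(\kappa_*^2+Z\Big(\frac{\sigma_*^2}b+\frac{\sigma^2}{\eps'bR}\Big)\Big).
\]
\end{theorem}
\begin{proof}
Let $k=\eps'R$ and $f=(\eps+\eps')R$. Apply Lemma~\ref{lem:mean} to the noise of all $R$ workers before the attack, with $\Lambda_0=\frac Rb(\sigma_*^2+\sigma^2/k)$. Put $V:=\kappa_*^2+Z\Lambda_0/R$. Choose a set $S\subseteq S_0$ of $R-f\ge R/2$ uncorrupted workers, and let $g_S$ be their mean gradient.

The covariance of $(g_r)_{r\in S}$ is at most their second moment about $\nabla F(x)$. Its norm is therefore at most
\[
\frac2R\Big\|\sum_{r\in S}\big(2h_rh_r^T+2\xi_r\xi_r^T\big)\Big\|\le4V.
\]
Since $R-2f\ge2\nu R$, Fact~\ref{fact:caf} gives $\|\widehat g-g_S\|^2\le\frac6{\nu^2}\frac fRV$.

Next, $\sum_{r=1}^Rh_r=0$, so \eqref{eq:cs} applied to $[R]\setminus S$ gives $\|\sum_{r\in S}h_r\|\le\sqrt{fR}\,\kappa_*$. Applied to $S_0\setminus S$, it gives
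\[
\Big\|\sum_{r\in S}\xi_r\Big\|\le\sqrt{47kZ\Lambda_0}+\sqrt{fZ\Lambda_0}\le8\sqrt{fZ\Lambda_0}.
\]
Hence $\|g_S-\nabla F(x)\|^2\le512\frac fRV$. The total squared error is at most $(12/\nu^2+1024)\frac fRV$, and the claim follows because $\nu\le\frac12$.
\end{proof}

\subsection{A one-pass decoder}
In \cite{DD20} the barrier process is only a device in the analysis. Algorithm~\ref{alg:main} tolerates forgeries, so the master can also run it, and accept or reject each gradient on arrival. Below, $c$ is any reference point fixed before the gradients are drawn, such as the previous estimate.

\begin{theorem}[One-pass decoding]\label{thm:onepass}
Let $y_r:=g_r-c$. Suppose the master knows $\tau,\omega>0$ with $\E y_ry_r^T\preceq\tau^2I$ for all $r$ and $\frac1R\sum_r\E\|y_r\|^2\le\omega^2$. Let an online adversary forge at most $f=\eps R\ge1$ of the $y_r$. Run Algorithm~\ref{alg:main} on the outer products of the received vectors, with $T_r=2\tau^2I$ and $B=(\omega^2/\eps)I$. The sum $s$ of the kept vectors satisfies
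\[
\E\|c+s/R-\nabla F(x)\|^2=O\big(\omega^2/R+\eps\tau^2\big).
\]
\end{theorem}
\begin{proof}
Put $\Lambda_0=R\tau^2+R\omega^2/f$ and $t=\sqrt{\Lambda_0/f}$. Let $D$ be the set of indices that are forged or discarded, and let $u$ be the sum of the kept forged vectors. Then
\[
s-\sum_r\E y_r=\sum_r(y_r-\E y_r)+u-\sum_{r\in D}y_r.
\]
It suffices to show that each of the three terms has second moment $O(f\Lambda_0)$. The first has second moment at most $R\omega^2\le f\Lambda_0$. Part 1 of Theorem~\ref{thm:main} and \eqref{eq:cs} give $\|u\|^2\le2f\Lambda_0$.

For the third term, every unit vector $v$ satisfies
\[
\sum_{r\in D}\langle v,y_r\rangle\le t|D|+\sum_{r=1}^R(\langle v,y_r\rangle-t)_+.
\]
Since $(a-t)_+\le a^2/(4t)$, the last sum has mean at most $R\tau^2/(4t)\le\sqrt{f\Lambda_0}$. Let $W$ be its largest absolute deviation from its mean, over all unit $v$. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT91} bound $\E W^2$ by $16\,\E\|\sum_r\zeta_ry_r\|^2\le16R\omega^2$, where the $\zeta_r$ are independent random signs.

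Finally, part 3 of Theorem~\ref{thm:main} with $z=2$ gives $\E2^N\le(2e)^f$. So $\Pr[N\ge3f+j]\le2^{-j}$ for $j\ge0$. As $|D|\le f+N$, we get $t^2\E|D|^2=O(t^2f^2)=O(f\Lambda_0)$.
\end{proof}

\section{Online Selection under a Spectral Constraint}\label{sec:ocrs}
Part 2 of Theorem~\ref{thm:main} protects each summand individually, which is the defining property of an online contention resolution scheme \cite{FSZ16}. For a scalar capacity of $1/\delta$ units, Alaei \cite{Ala14} achieves $1-O(\sqrt\delta)$. For a matrix constraint, rounding by matrix Chernoff bounds loses a factor that grows with the dimension; see, e.g., \cite{HO14}. We obtain the exact dimension-free value. Call $S$ \emph{feasible} if $\sum_{i\in S}Y_i\preceq I$. The distributions are known, and the arrival order is fixed.

\begin{theorem}\label{thm:ocrs}
Fix $\delta\in(0,1)$ and suppose $\tr Y_i\le\delta$ almost surely.
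\begin{enumerate}
\item If $A\preceq I$, an online rule always selects a feasible set, and selects each $i$ with probability at least $(1-\sqrt\delta)^2$ conditioned on $Y_i$.
\item No larger constant is valid in all dimensions, even for offline rules.
\item Suppose item $i$ also has an integrable reward $w_i\ge0$, and the pairs $(w_i,Y_i)$ are independent. For any $A$, an online rule selects a feasible set whose expected reward is at least $(1-\sqrt\delta)^2$ times that of the best feasible set in hindsight.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of parts 1 and 3]
Mark each item independently with probability $1-\sqrt\delta$, and replace unmarked matrices by $0$. Apply \eqref{eq:headline} to the resulting stream with $B=\sqrt\delta\,I$, and select the marked items that are kept. Their sum is $\prec(1-\sqrt\delta)A+\sqrt\delta\,I\preceq I$. By part 2 of Theorem~\ref{thm:main}, a marked item is discarded with conditional probability at most $\tr(Y_i)/\sqrt\delta\le\sqrt\delta$. This proves part 1.

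Part 3 follows by the standard reduction of \cite{FSZ16}. Let $S^*$ be the best feasible set. Activate item $i$ with probability $a_i:=\Pr[i\in S^*\mid w_i,Y_i]$, and replace inactive matrices by $0$. The new matrices are independent, with total mean $\E\sum_{i\in S^*}Y_i\preceq I$, so part 1 applies. The state before step $i$ is independent of $(w_i,Y_i)$ and of the activation of $i$, so its guarantee also holds conditioned on these. The expected reward from the selected active items is thus at least
\[
(1-\sqrt\delta)^2\sum_i\E[a_iw_i]=(1-\sqrt\delta)^2\,\E\sum_{i\in S^*}w_i.\qedhere
\]
\end{proof}
Part 2 is proved in Appendix~\ref{app:lower}.

\section{Future Work}
Our lower bound on the number of discarded summands is asymptotic, and the extremal distributions in a fixed dimension remain unknown. We have not analyzed the one-pass decoder against an adversary that sees later gradients. The constant in Theorem~\ref{thm:ocrs} is exact for contention resolution, but we do not know the exact prophet ratio.

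\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $Q\succeq0$ with eigenvalues $\lambda_j$, define
\[
D(Q):=\prod_j(1-\lambda_j)_+,\qquad\psi(Q):=D(Q)-1+\tr Q.
\]
Algorithm~\ref{alg:main} keeps $Y$ with probability $D(H^{-1/2}YH^{-1/2})$. We say that $Q$ \emph{dominates} $Q'$ if each ordered eigenvalue of $Q$ is at least the corresponding eigenvalue of $Q'$.

\begin{lemma}\label{lem:facts}
Let $Q,Q',Y\succeq0$.
\begin{enumerate}
\item[(a)] $1-\tr Q\le D(Q)\le(1-\|Q\|)_+$.
\item[(b)] If $0\prec H\preceq C$, then $H^{-1/2}YH^{-1/2}$ dominates $C^{-1/2}YC^{-1/2}$.
\item[(c)] If $Q$ dominates $Q'$, then $0\le\psi(Q')\le\psi(Q)$.
\item[(d)] If $Q$ dominates $Q'$ and $Q\prec I$, then $1+\tr Q-\tr Q'\le\det(I-Q')/\det(I-Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The factors of $D(Q)$ lie in $[0,1]$. This gives the upper bound in (a) and shows that $D$ is $1$-Lipschitz in each eigenvalue. So $\psi$ is non-decreasing in each eigenvalue. Since $\psi(0)=0$, we get (c) and the lower bound in (a).

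The two matrices in (b) have the same eigenvalues as $Y^{1/2}H^{-1}Y^{1/2}$ and $Y^{1/2}C^{-1}Y^{1/2}$, and $H^{-1}\succeq C^{-1}$.

For (d), the function $-\log(1-\lambda)-\lambda$ is increasing on $[0,1)$. Hence $\tr Q-\tr Q'\le\log\det(I-Q')-\log\det(I-Q)$. Now use $1+a\le e^a$.
\end{proof}

\paragraph{Part 1.}
A matrix $Y$ is kept only if $H-Y\succ0$, so $H_n\succ0$ for all $n$. By construction, $H_n$ equals $B+\sum_{i\le n}T_i$ minus the sum of the matrices kept so far.

\paragraph{Part 2.}
We show that $H_i^{-1}$ is a supermartingale in the PSD order. Condition on the first $i-1$ steps, and write $\E_i$ for the conditional expectation. Let $H=H_{i-1}+T_i$ and $Q=H^{-1/2}Y_iH^{-1/2}$. If $Q\prec I$, keeping $Y_i$ changes the inverse by
\[
(H-Y_i)^{-1}-H^{-1}=H^{-1/2}Q(I-Q)^{-1}H^{-1/2}\preceq\frac{H^{-1}Y_iH^{-1}}{1-\|Q\|}.
\]
This happens with probability $D(Q)\le1-\|Q\|$, which cancels the denominator. If $Q\not\prec I$, then $Y_i$ is never kept. Averaging over the coin and then over $Y_i$,
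\[
\E_iH_i^{-1}\preceq H^{-1}+H^{-1}A_iH^{-1}\preceq(H-A_i)^{-1}\preceq H_{i-1}^{-1}.
\]
Here we used $H-A_i\succeq H_{i-1}\succ0$, and $I+P\preceq(I-P)^{-1}$ for $P=H^{-1/2}A_iH^{-1/2}\prec I$. By induction, $\E H_i^{-1}\preceq B^{-1}$ for all $i$.

Given the past and $Y_i$, the discard probability is $1-D(Q)\le\tr Q\le\tr(H_{i-1}^{-1}Y_i)$. Since $Y_i$ is independent of $H_{i-1}$,
\[
\Pr[i\notin S\mid Y_i]\le\tr\big(\E[H_{i-1}^{-1}]\,Y_i\big)\le\tr(B^{-1}Y_i).
\]

\paragraph{Part 3.}
Among the first $i$ summands, let $f_i$ be the number forged and $N_i$ the number unforged but discarded. Define
\[
K_i:=(z-1)\sum_{j>i}A_j,\qquad\Phi_i:=z^{N_i}2^{-f_i}\,\frac{\det(H_i+K_i)}{\det H_i}.
\]
Then $\Phi_0=\det(I+(z-1)B^{-1}A)$ and $\Phi_m\ge z^N2^{-f}$. So it suffices to prove $\E_i\Phi_i\le\Phi_{i-1}$.

Condition on the first $i-1$ steps. Put $H=H_{i-1}+T_i$ and $C=H+K_i\succeq H$, and define $M$ by
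\[
\Phi_i=z^{N_{i-1}}2^{-f_{i-1}}\,\frac{\det C}{\det H}\cdot M.
\]
For the received matrix $Y$, let $Q=H^{-1/2}YH^{-1/2}$ and $Q'=C^{-1/2}YC^{-1/2}$. By Lemma~\ref{lem:facts}(b), $Q$ dominates $Q'$. Keeping $Y$ multiplies the ratio of determinants by $D(Q')/D(Q)$, and discarding it leaves the ratio unchanged.

If the summand is not forged, then $Y=Y_i$, and the mean of $M$ over the coin is at most
\begin{align}
z\big(1-D(Q)\big)+D(Q')&=1+z\tr Q-\tr Q'-\big(z\psi(Q)-\psi(Q')\big)\notag\\
&\le1+\tr\big((zH^{-1}-C^{-1})Y_i\big),\label{eq:coin}
\end{align}
by Lemma~\ref{lem:facts}(c). If it is forged, the mean of $M$ over the coin is at most $\frac12\big(1-D(Q)+D(Q')\big)\le1$. Because $zH^{-1}-C^{-1}\succeq0$, this is also at most the right side of \eqref{eq:coin}, evaluated at the original $Y_i$. So, whatever the adversary does,
\[
\E_iM\le1+\tr P-\tr P',\qquad\text{where }P:=zH^{-1/2}A_iH^{-1/2},\quad P':=C^{-1/2}A_iC^{-1/2}.
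\]

Let $H':=H-zA_i$. Then $H'\succeq H_{i-1}\succ0$, so $P\prec I$. Moreover, $P$ dominates $P'$, and $C-A_i=H'+K_{i-1}$. Lemma~\ref{lem:facts}(d) now gives
\[
\frac{\det C}{\det H}\,\E_iM\le\frac{\det(C-A_i)}{\det(H-zA_i)}=\frac{\det(H'+K_{i-1})}{\det H'}\le\frac{\det(H_{i-1}+K_{i-1})}{\det H_{i-1}}.
\]
The last step is Lemma~\ref{lem:facts}(b), since $\det(G+K)/\det G=\det(I+G^{-1/2}KG^{-1/2})$. Hence $\E_i\Phi_i\le\Phi_{i-1}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:iso} and the Second Part of Theorem~\ref{thm:ocrs}}\label{app:lower}
Fix a $d_0\times d_0$ matrix $A\succ0$ with eigenvalues $a_j$. For $\rho>0$, let
\[
\mathcal E(\rho):=\min_{0<x<1/\|A\|}\Big(\frac\rho x+\sum_{j=1}^{d_0}\frac{a_j}{1-a_jx}\Big).
\]
This function is strictly increasing in $\rho$. For the scalar $A=1$, it equals $(1+\sqrt\rho)^2$.

\begin{fact}[\cite{MP67,SC95}]\label{fact:mp}
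Let $g_1,\dots,g_s$ be i.i.d.\ $\mathcal N(0,A\otimes I_\ell)$, where $\ell\to\infty$ and $s/\ell\to\rho$. The empirical spectral distribution of $\frac1\ell\sum_ig_ig_i^T$ converges weakly in probability to a deterministic law whose support has right endpoint $\mathcal E(\rho)$.
\end{fact}

We first show that choosing a subset cannot lower this edge.

\begin{lemma}\label{lem:gauss}
Let $g_1,\dots,g_m$ be i.i.d.\ $\mathcal N(0,A\otimes I_\ell)$ with $m=O(\ell)$. Fix $\rho>0$ and $0<\lambda<\mathcal E(\rho)$. With probability tending to one, every $S$ with $|S|\ge\rho\ell$ satisfies $\|\sum_{i\in S}g_ig_i^T\|>\lambda\ell$.
\end{lemma}
\begin{proof}
It suffices to treat sets of size $s=\lceil\rho\ell\rceil$. Fix one, and write its vectors as the columns of $(A\otimes I_\ell)^{1/2}X$, where $X$ has i.i.d.\ standard Gaussian entries. Let $s_j$ be the singular values of this product, and put
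\[
h(X):=\frac1\ell\sum_j\phi(s_j/\sqrt\ell),\qquad\phi(u):=\min\{1,(u-\sqrt\lambda)_+\}.
\]
By Fact~\ref{fact:mp}, $\E h$ tends to a positive constant. The vector of singular values is $1$-Lipschitz in the Frobenius norm and has at most $d_0\ell$ entries. So $h$ is Lipschitz with constant $\sqrt{d_0\|A\|}/\ell$, and Gaussian concentration gives $\Pr[h=0]\le e^{-\Omega(\ell^2)}$. If $h>0$, the norm exceeds $\lambda\ell$. A union bound over the $2^{O(\ell)}$ sets finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For part 1, conjugate by $(A+B)^{-1/2}$, which does not change $\tau_1$ or $\tau_2$. We may thus assume $A+B=I$. Then $a_j\in(0,1)$ and
\[
\tau_1=\sum_j\frac{a_j}{1-a_j},\qquad\tau_2=\sum_j\frac{a_j^2}{(1-a_j)^2}.
\]
For $\rho=\tau_2$, the convex function minimized in $\mathcal E(\rho)$ has derivative zero at $x=1$. Hence $\mathcal E(\tau_2)=\tau_1+\tau_2$. Fix $\eta>0$, and apply Lemma~\ref{lem:gauss} to $g_i=\sqrt m\,y_i$ with $\rho=\tau_2+\eta$ and $\lambda=\tau_1+\tau_2$. With probability tending to one, every $S$ of size at least $(\tau_2+\eta)\ell$ has $\|\sum_{i\in S}y_iy_i^T\|>\lambda\ell/m\ge1$. So every admissible $S$ omits at least $(\tau_1-\eta)\ell-1$ indices.

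For part 2, let $z'=z(1+k/m)$ and $Y_i=(z'/k)\,b_i\,e_ie_i^T$. Here $e_i$ is the $i$'th basis vector of $\R^m$, and the $b_i$ are independent Bernoulli variables of mean $k/(z'm)$. Then $A=I/m$, and $\Lambda_0=\frac1m+\frac1k$ satisfies $z\Lambda_0=z'/k$. The event in \eqref{eq:tail} is therefore $\{\sum_ib_i\ge k\}$. As $m\to\infty$, this sum converges to a Poisson variable of mean $k/z$. The limiting probability is at least
\[
e^{-k/z}\frac{(k/z)^k}{k!}\ge\frac{p(z)^k}{e\sqrt k},
\]
because $k!\le e\sqrt k\,(k/e)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Apply Corollary~\ref{cor:norm} to the first $n+\lfloor k\rfloor$ vectors. Their total second moment is at most $(n+k)I$, so we may take $\Lambda_0=\lambda^*$. After fewer than $k$ are discarded, at least $n$ remain, and passing to a subset cannot increase the norm.

For the converse, let $q:=(k+k^2/d)/(n+k)$. Then $q\le1$, since $k^2\le nd$. Let $y_i=b_ig_i/\sqrt q$, where the $g_i$ are standard Gaussian and the $b_i$ are Bernoulli$(q)$, all independent. There are two cases.
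\begin{itemize}
\item If $k=\sqrt{nd}$, then $q=1$ and $n=k^2/d$.
\item Otherwise $n+k=m$, and with probability tending to one the number of non-zero $b_i$ is $k+k^2/d+o(d)$.
\end{itemize}
In both cases, every set of size $n$ contains at least $k^2/d-o(d)$ indices with $b_i=1$. By Lemma~\ref{lem:gauss} with $A=1$ and $\ell=d$, all these sets have norm at least
\[
\frac{1-o(1)}q\Big(\frac k{\sqrt d}+\sqrt d\Big)^2=(1-o(1))(n+k)\frac{k+d}k=(1-o(1))\lambda^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:ocrs}]
Let $m=\lfloor d/\delta\rfloor$ and $Y_i=\delta\,g_ig_i^T/\|g_i\|^2$, with $g_i$ standard Gaussian in $\R^d$. Then $\tr Y_i=\delta$ and $A\preceq I$. Fix $\alpha$ with $(1-\sqrt\delta)^2<\alpha<1$, and let $d\to\infty$. With probability tending to one, $\max_i\|g_i\|^2=(1+o(1))d$. Lemma~\ref{lem:gauss} then shows that every set of size at least $\alpha m$ has norm at least $(\sqrt\alpha+\sqrt\delta)^2-o(1)>1$. So any rule that returns feasible sets selects at most $(\alpha+o(1))m$ items in expectation, and some item is selected with probability at most $\alpha+o(1)$.
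\end{proof}

\section{Proofs of Lemma~\ref{lem:mean} and Theorem~\ref{thm:sgd}}\label{app:sgd}
\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $S_0$ minimize $\Lambda:=\|\sum_{i\in S_0}\xi_i\xi_i^T\|$ among sets of size greater than $m-k$, with ties broken in a fixed way. Put
\[
s:=\sum_{i\in S_0}\xi_i,\qquad Z:=\frac1{\Lambda_0}\max\Big\{\Lambda,\frac{\|s\|^2}{47k}\Big\}.
\]
By Corollary~\ref{cor:norm}, $\Pr[\Lambda\ge z\Lambda_0]\le p(z)^k$. It remains to show that the event
\[
G:=\{\Lambda<z\Lambda_0\text{ and }\|s\|^2\ge47kz\Lambda_0\}
\]
has probability at most $2p(z)^k$.

We use random buckets as in median-of-means arguments, but only in the analysis. Assign each index independently and uniformly to one of $4k$ buckets. Let $\eta_j$ be the sum of the $\xi_i$ in bucket $j$, and let $\eta_j^0$ be the same sum restricted to $S_0$. Let $J$ minimize $\Lambda':=\|\sum_{j\in J}\eta_j\eta_j^T\|$ among sets of more than $3k$ buckets. Given the assignment, the $\eta_j$ are independent and $\sum_j\E\eta_j\eta_j^T=A$. Corollary~\ref{cor:norm} therefore gives
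\begin{equation}\label{eq:buckets}
\Pr[\Lambda'\ge z\Lambda_0]\le p(z)^k.
\end{equation}

Now fix an outcome $(\xi_i)$ in $G$, and let $v=s/\|s\|$. Over the random assignment, $\langle v,\eta_j^0\rangle$ has mean $\|s\|/(4k)$ and variance at most $\Lambda/(4k)$. By Markov's inequality, with probability at least $\frac12$,
\[
\sum_{j=1}^{4k}\Big(\langle v,\eta_j^0\rangle-\frac{\|s\|}{4k}\Big)^2\le2\Lambda.
\]
At least $2k$ buckets of $J$ contain no index outside $S_0$, and for these $\eta_j=\eta_j^0$. The triangle inequality in $\ell_2$ over these buckets gives
\[
\sqrt{\Lambda'}\ge\sqrt{2k}\,\frac{\|s\|}{4k}-\sqrt{2\Lambda}\ge\Big(\sqrt{47/8}-\sqrt2\Big)\sqrt{z\Lambda_0}\ge\sqrt{z\Lambda_0}.
\]
Together with \eqref{eq:buckets}, this yields $\frac12\Pr[G]\le p(z)^k$, as required. Finally, for $k\ge2$,
\[
\E Z\le e+\int_e^\infty3(e/z)^2\,dz=4e<11.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
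By $L$-smoothness,
\begin{align*}
F(x^{t+1})&\le F(x^t)-\frac1L\langle\nabla F(x^t),\widehat g^{\,t}\rangle+\frac1{2L}\|\widehat g^{\,t}\|^2\\
&=F(x^t)-\frac1{2L}\|\nabla F(x^t)\|^2+\frac1{2L}\|\widehat g^{\,t}-\nabla F(x^t)\|^2.
\end{align*}
The mini-batches of iteration $t$ are fresh, so Theorem~\ref{thm:rge} applies conditioned on the past and gives $\E\|\widehat g^{\,t}-\nabla F(x^t)\|^2\le\Gamma$. Taking expectations and summing over $t<T$ proves the non-convex bound.

If $F$ is $\mu$-strongly convex, then $\|\nabla F(x)\|^2\ge2\mu(F(x)-\inf F)$. So $\Delta_t:=\E F(x^t)-\inf F$ satisfies $\Delta_{t+1}\le(1-\mu/L)\Delta_t+\Gamma/(2L)$. Unrolling this recurrence proves the strongly-convex bound.
\end{proof}

\end{document}
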